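# The Price of Exactness: Output-Sensitive Computation of Decision Tree Rashomon Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rashomon set of sparse decision trees can be approximated in polynomial time per tree, but exact solvers come with no comparable guarantee. We ask how the cost of exact computation depends on the size of the answer. Let $\mathcal R$ be the set of trees within a factor $1+\varepsilon$ of optimal. Although finding one optimal tree is NP-hard, we show that for fixed $\varepsilon>0$ and no depth limit, all of $\mathcal R$ can be listed on every dataset in time $|\mathcal R|^{1+1/\varepsilon}$ times a polynomial in the input size. This exponent is optimal under the Strong Exponential Time Hypothesis (SETH). With an arbitrary depth limit the cost is quasi-polynomial, with a matching lower bound under the Exponential Time Hypothesis (ETH). It remains quasi-polynomial when the output is measured by its compact AND/OR graph, which can be exponentially smaller than the list of trees.

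## 1 Introduction

A dataset rarely singles out one best model. The *Rashomon set* collects all models whose objective is close to optimal, so that a user can choose among them afterwards. For sparse decision trees this set can be computed exactly (Xin et al., 2022; Arslan et al., 2025), but the solvers explore many subproblems that belong to no near-optimal tree.

PRAXIS (Heile et al., 2026a) avoids this work by pruning with a fast heuristic. It spends polynomial time per member of the Rashomon set and may miss some members. Its authors contrast this with exact solvers, whose worst-case cost per tree is exponential. This raises a question: **must an algorithm give up exactness to run in time polynomial in the size of the Rashomon set?**

One might expect so, since an exact algorithm solves an NP-hard problem along the way. However, a hard instance with a small Rashomon set need not exist. A multiplicative tolerance allows extra leaves in proportion to the depth that must be searched. We show that these leaves suffice to build a constant fraction of any subproblem's description into a near-optimal tree. A large search therefore forces a large Rashomon set.

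We make three contributions. Below, $n$ is the number of samples, $k$ is the number of features, and $N=n+k+|\mathcal R|$.

(1) We show that dynamic programming lists $\mathcal R$ exactly in time $O(n^2k^3(k|\mathcal R|)^{1+1/\varepsilon})$ whenever the depth limit is at least $1+\varepsilon$ times the depth of an optimal tree. Under SETH, the exponent is optimal, and settling for constant recall lowers it by at most one.

(2) For arbitrary depth limits, we show that the complexity is $N^{\Theta(\log N)}$ under ETH.

(3) We show that the number of subproblems explored is at most quasi-polynomial in $k$ and the number of subproblems that occur in $\mathcal R$. A compact exact representation can thus be built without paying for each tree.

## 2 Related Work

**Optimal Trees.** Decision tree optimization is NP-hard (Hyafil & Rivest, 1976). Many solvers use dynamic programming over subsets of the samples (Nijssen & Fromont, 2007; Demirović et al., 2022), and a leaf penalty bounds the size of the trees they must consider (Hu et al., 2019). Our algorithm consists of these standard ingredients, and the contribution is its analysis. Our lower bounds build on the usual encoding of hitting set as a tree problem (see Ordyniak & Szeider, 2021) and on the variable grouping of Pătraşcu & Williams (2010).

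**Exact Rashomon Sets.** TreeFARMS (Xin et al., 2022) and SORTeD (Arslan et al., 2025) enumerate the set over binary features. ArborEnum (Heile et al., 2026b) handles continuous features and shares subgraphs in its representation. Komusiewicz et al. (2023) give enumeration algorithms that are exponential in the tree size or the number of samples. To our knowledge, no earlier exact method has been shown to be polynomial or quasi-polynomial in the combined size of input and output, in the sense of Johnson et al. (1988).

**Approximate Rashomon Sets.** RESPLIT (Babbar et al., 2025) and PRAXIS trade recall for speed. The closest result to ours is the runtime theorem for PRAXIS, which gives $O(|\mathcal R|nk^3d^3)$ time at depth $d$ for a given budget. It guarantees full recall only under conditions on the heuristic.

**Redundancy and Restructuring.** McTavish et al. (2025) observe that Rashomon sets contain many trees with identical predictions. We prove that this redundancy is large enough to pay for the search. Our restructuring steps are variants of the transposition and pull-up operations of Utgoff (1989). We combine them with heavy paths (Sleator & Tarjan, 1983), tree partitions in the style of Frederickson (1985), and matroid partition (Edmonds & Fulkerson, 1965).

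## 3 Methodology

### 3.1 Notation

We work in the setting of Heile et al. (2026a). The dataset $D$ has $n$ samples, $k\ge1$ binary features and binary labels. For a node $u$ of a tree $t$, write $t_u$ for its subtree and $D_u$ for the samples reaching it. Let $|t|$ be the number of leaves. For an integer $\gamma\ge0$,

$$\mathrm{Obj}(t)=\gamma|t|+\#\{\text{samples misclassified by }t\}.$$

A tree is *proper* if every $D_u$ is nonempty. Let $\mathcal T_d$ be the set of proper trees of depth at most $d$, where $d=\infty$ is allowed. Let $\mathrm{OPT}$ be the least objective in $\mathcal T_d$. For rational $\varepsilon>0$, set

$$\varepsilon_{\rm abs}=(1+\varepsilon)\mathrm{OPT},\qquad \mathcal R=\{t\in\mathcal T_d:\mathrm{Obj}(t)\le\varepsilon_{\rm abs}\}.$$

As in PRAXIS, splits with an empty side are excluded, while *trivial extensions* (sibling leaves with the same label) are allowed. Leaves may carry either label. Our results also hold if they must carry the majority label, since our counting arguments distinguish trees by their splits.

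A *literal* fixes the value of one feature. For a set $\Lambda$ of literals, $S[\Lambda]$ denotes the samples of $S$ satisfying all of them. Every tree in $\mathcal R$ has depth at most

$$m=\min\{d,\ k,\ \lfloor\varepsilon_{\rm abs}/\gamma\rfloor-1\},$$

where the last term is omitted if $\gamma=0$. We compare two quantities:

- The *search size* $W$ is the number of distinct nonempty sets $D[\Lambda]$ with $|\Lambda|\le m$.
- The *graph size* $G$ is the number of distinct sets $D_u$ over all nodes of all trees in $\mathcal R$.

Any AND/OR graph that represents $\mathcal R$ with one sample set per OR node has at least $G$ nodes. Logarithms are base two, algorithms are deterministic, and arithmetic on objectives has unit cost.

### 3.2 Exact Solver

Let $V(S,i)$ be the least objective of a proper tree of depth at most $i$ on the samples $S$. It is the minimum of the best leaf objective and, if $i>0$, the values $V(S_L,i-1)+V(S_R,i-1)$ over all splits of $S$ with two nonempty sides.

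> **Algorithm 1.** For $i=0,1,2,\dots$:
>
> 1. Compute $V(D,i)$ recursively, caching each value under its sample set and remaining depth.
> 2. If $i=\min\{d,k\}$ or $\gamma(i+2)>(1+\varepsilon)V(D,i)$, return the cache, the depth $i$ and the budget $(1+\varepsilon)V(D,i)$.

**Proposition 3.1 (Cost in terms of search size).** *Algorithm 1 takes $O(nk^2W)$ time. From its output, $\mathcal R$ can be listed with $O(n^2k)$ delay between trees.*

All proofs are in Appendix A.

### 3.3 Runtime Guarantees

**Depth Limits with Room.** We first bound the search size by a power of the number of trees.

**Theorem 3.2 (Exact enumeration is output-polynomial).** *Suppose some optimal tree has depth $h$ with $d\ge(1+\varepsilon)(h-1)$, as always holds when $d=\infty$. Then*

$$W\le n(k+1)\,(k|\mathcal R|)^{1+1/\varepsilon}.$$

*Hence $\mathcal R$ can be listed in time $O\big(n^2k^3(k|\mathcal R|)^{1+1/\varepsilon}\big)$.*

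If improper trees were counted, a bound of this kind would follow by appending arbitrary splits to an optimal tree. For proper trees that argument fails. A feature may be constant on every leaf, many features may compete to split the same small leaf, and a feature placed at the root may double the tree. Lemma A.2 overcomes this by placing some features above the optimal tree and the rest below it, at a total cost of at most one leaf per feature.

The resulting exponent cannot be improved, even by an algorithm that is handed an optimal tree.

**Theorem 3.3 (Optimal exponent and limits on recall).** *Assume SETH, and fix $\varepsilon>0$ and $a,c\ge0$. Consider an algorithm for instances with $d=\infty$ and $\gamma=1$ that receives an optimal tree, outputs only members of $\mathcal R$, and runs in time $O((nk)^a|\mathcal R|^c)$.*

1. *If it always outputs all of $\mathcal R$, then $c\ge1+1/\varepsilon$.*
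2. *If it always outputs at least $|\mathcal R|^\rho/(nk)^a$ distinct trees, for a fixed $\rho\in(0,1]$, then $c\ge1+1/\varepsilon-1/\rho$.*

Taking $\rho=1$ shows that constant recall already requires exponent $1/\varepsilon$. Taking $c=1$ shows that no algorithm with the runtime guarantee of PRAXIS can promise $|\mathcal R|^\rho$ trees for any $\rho>\varepsilon$.

**Arbitrary Depth Limits.** An optimal tree that reaches the depth limit may leave no room for extra splits. This changes the complexity.

**Theorem 3.4 (Quasi-polynomial complexity under a depth limit).** *Fix $\varepsilon>0$. For every $d$ and $\gamma$, the set $\mathcal R$ can be listed in time $N^{O(\log N)}$. Under ETH, no algorithm does so in time $N^{o(\log N)}$, even if $\gamma$ is fixed to $0$ or to $1$.*

**Compact Representations.** Solvers store Rashomon sets as graphs, and $G$ can be exponentially smaller than $|\mathcal R|$. For example, take $n$ points on a line with alternating labels, all thresholds as features, $\gamma=0$ and $d=\infty$. Then $|\mathcal R|$ is a Catalan number, while $G\le n^2$. Even this smaller measure controls the search.

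**Theorem 3.5 (Search size is quasi-polynomial in graph size).** *For every dataset and all $d$, $\gamma$ and $\varepsilon>0$,*

$$W\le(2k+1)^{O((1+1/\varepsilon)\log^5(2G))}.$$

*If $d=\infty$, the power $5$ can be replaced by $3$. Conversely, fix $\varepsilon$ and let $N'=n+k+G$. Under ETH, no algorithm for arbitrary depth limits builds a representation of $\mathcal R$ with polynomial-delay listing in time $N'^{\,o(\log N')}$.*

The upper bound requires caching by sample set. In the example above, the same recursion cached by sets of literals has exponentially many keys.

## 4 Conclusion

For a fixed positive tolerance, exactness is compatible with output-sensitive running time. Under SETH and ETH, the price is exponent exactly $1+1/\varepsilon$ when the depth limit leaves room, and $N^{\Theta(\log N)}$ time in general.

These are asymptotic results. At $d=5$ and $\varepsilon=0.03$, the elementary bound $W\le(2k+1)^d$ is smaller than ours, and we claim no practical speedup. The results also depend on the standard definition of $\mathcal R$: output-polynomial listing would imply P = NP if $\varepsilon=0$ or if trivial extensions were discarded (Proposition A.4). The best power of the logarithm in Theorem 3.5 and the exact exponent for constant recall remain open.

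## Impact Statement

This theoretical work clarifies when a list of interpretable alternatives to a model can be guaranteed complete.

## A Theoretical Results

### A.1 Proofs of Claims

**Common Notation.** Fix an optimal tree $t^*$ with $s$ leaves and depth $h$. For Theorem 3.2, take the tree in its hypothesis. Put

$$\eta=\frac{\varepsilon}{1+\varepsilon},\qquad M=\max\{s,m\}.$$

*Pruning* a tree replaces each split that has an empty side by the subtree receiving the samples. This preserves the predictions on $D$ and the family of nonempty sets $D_u$. It increases neither size nor depth.

A possibly improper tree is *admissible* if it agrees with $t^*$ on $D$, has depth at most $d$, and has at most $s+\eta M$ leaves.

**Lemma A.1 (Available slack).** *Pruning an admissible tree gives a member of $\mathcal R$. In particular, each of its nonempty sets $D_u$ is counted by $G$.*

*Proof.* Since $\gamma M\le\varepsilon_{\rm abs}$, the extra leaves cost at most $\eta\varepsilon_{\rm abs}=\varepsilon\,\mathrm{OPT}$. ∎

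The *comb* of a list of literals tests them in order. A sample leaves through the *exit* of the first literal it violates, and it reaches the *end* if it violates none.

Fix a sample $p$. A feature set $F$ is *$p$-irredundant* if each $f\in F$ has a *witness*: a sample that differs from $p$ on $f$ and agrees with $p$ on $F\setminus\{f\}$. This property passes to subsets. In a comb, a feature $f\in F$ stands for the literal "agrees with $p$ on $f$".

Every set counted by $W$ consists of the samples that agree with some $p$ on some $p$-irredundant $F$ with $|F|\le m$. To see this, discard redundant literals from its description and choose $p$ in the set.

#### Proof of Proposition 3.1

A tree deeper than $i$ has objective at least $\gamma(i+2)$, and a proper tree has depth at most $k$. So when the algorithm stops, every member of $\mathcal R$ has depth at most $i$, and $V(D,i)=\mathrm{OPT}$. The stopping condition holds at $i=m$, because $V(D,m)=\mathrm{OPT}$. There are therefore at most $(k+1)W$ cache entries. Each costs $O(nk)$ time when sample sets are stored as bitvectors in a trie.

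To list $\mathcal R$, backtrack over partial trees, always replacing the leftmost unresolved node by a leaf or a split. Keep a choice exactly when the cost of the finished leaves, plus the cached values of the unresolved nodes, is within budget. The cached values are exact, so a choice is kept if and only if it extends to a member of $\mathcal R$. There are fewer than $2n$ levels of backtracking, each with at most $k+2$ choices of cost $O(n)$. ∎

#### Proof of Theorem 3.2

We use the matroid partition theorem (Edmonds & Fulkerson, 1965). Given finitely many matroids on a finite set $A$, with rank functions $\mathrm{rk}_L$, it states that $A$ can be partitioned into sets $A_L$ independent in the respective matroids if and only if $|A'|\le\sum_L\mathrm{rk}_L(A')$ for all $A'\subseteq A$.

Fix $p$, and let $a_i$ be the number of $p$-irredundant sets of size $i$.

**Lemma A.2 (One leaf per feature).** *If $i\le\eta M$ and $h+i\le d$, then $a_i\le(i+1)|\mathcal R|$.*

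*Proof.* Let $F$ be $p$-irredundant with $|F|=i$. We encode $F$ by a tree in $\mathcal R$ and a number in $\{0,\dots,i\}$.

**Features placed above $t^*$.** For a list $Q$ of distinct members of $F$, attach a copy of $t^*$ to each exit and to the end of the comb of $Q$. Prune the result to obtain $t_Q$. Each split of the comb survives, since it separates $p$ from a witness.

Choose a longest list $Q$ with $|t_Q|\le s+|Q|$. One exists because the empty list qualifies. Let $A=F\setminus Q$, and let $\mathcal L$ be the collection of sample sets of the leaves of $t_Q$ under the end of the comb.

**Assigning the other features to leaves.** For $L\in\mathcal L$, regard features as real functions on $L$. Let $\mathrm{rk}_L(A')$ be the dimension of the span of $A'$ modulo the constant functions.

Take a nonempty $A'\subseteq A$ and append it to $Q$ in any order. This cuts each $L\in\mathcal L$ into some number $e_L+1$ of nonempty parts and changes no other leaf set. The maximality of $Q$ gives

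$$|t_Q|+\sum_Le_L>s+|Q|+|A'|,\qquad\text{so}\qquad \sum_Le_L>|A'|.$$

We claim that $e_L\le\mathrm{rk}_L(A')$. Write $e=e_L$, and choose samples $z_1,\dots,z_{e+1}$ from the parts of $L$ in comb order. For $l\le e$, let $f_l$ be the feature at which $z_l$ exits. Then $z_l$ differs from $p$ on $f_l$, while $z_{l+1},\dots,z_{e+1}$ agree with $p$ on it. The matrix

$$\big(f_l(z_{l'})-f_l(z_{e+1})\big)_{l,l'\le e}$$

is thus triangular with nonzero diagonal, which proves the claim.

By matroid partition, $A$ is a disjoint union of sets $A_L$, each linearly independent on $L$ modulo constants.

**Features placed below $t^*$.** We grow a proper tree on $L$ that uses each feature of $A_L$ exactly once. Let $U$ be the set of unused features, and let $X$ be the space of functions on $L$ that are constant on the current leaves. We maintain that $U$ is independent modulo $X$, which holds initially.

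Pick $f\in U$. We have $f=\sum_Pf\cdot\mathbf 1_P$, where $P$ ranges over the current leaves. Hence some $P$ satisfies

$$f\cdot\mathbf 1_P\notin X+\mathrm{span}(U\setminus\{f\}).$$

In particular, $f$ is nonconstant on $P$. Splitting $P$ on $f$ replaces $X$ by $X+\mathrm{span}(f\cdot\mathbf 1_P)$, and $U\setminus\{f\}$ is independent modulo this space. So the process continues until $U$ is empty.

**Decoding.** Attach these trees to $t_Q$, giving each new leaf the label of the leaf it refines. The result $t_F$ is proper and agrees with $t^*$ on $D$. It has at most $s+|Q|+|A|=s+i$ leaves and depth at most $h+i$. By Lemma A.1, $t_F\in\mathcal R$.

Given $t_F$ and $|Q|$, we read $Q$ from the first $|Q|$ splits on the path of $p$. This determines $t_Q$, and the remaining splits of $t_F$ give $A$. Thus $F\mapsto(t_F,|Q|)$ is injective. ∎

We now prove the theorem. Let $j=\min\{\lfloor\eta M\rfloor,d-h\}$. For finite $d$, the depth hypothesis is equivalent to $d-h+1\ge\eta d$. Hence in all cases $j+1\ge\eta m$.

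For $1\le i\le j+1$, count the irredundant $i$-sets with one marked element. This gives $i\,a_i\le k\,a_{i-1}\le k\,i\,|\mathcal R|$, so $a_i\le k|\mathcal R|$. Also $a_0=1$.

For $j+1<i\le m$ with $a_i>0$, write a uniformly random irredundant $i$-set as an increasing tuple $Z$. Shearer's inequality (Chung et al., 1986) states that the entropy of $Z$ is at most $i/(j+1)$ times the average entropy of its subtuples of length $j+1$. Each subtuple takes at most $a_{j+1}$ values, so

$$a_i\le a_{j+1}^{\,i/(j+1)}\le(k|\mathcal R|)^{1/\eta}.$$

Since $1/\eta=1+1/\varepsilon$, summing over $i\le m\le k$ and over $p$ gives the bound on $W$. Proposition 3.1 gives the running time. ∎

#### Proof of Theorem 3.3

SETH asserts that there is no $\beta<1$ such that, for every fixed clause width, satisfiability on $\nu$ variables can be decided in time $2^{\beta\nu}\mathrm{poly}(\nu)$. ETH asserts that, for some $\beta>0$, 3-SAT cannot be decided in that time (Impagliazzo & Paturi, 2001).

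**Covering construction.** Let $\varphi$ be a formula of fixed clause width on $\nu$ variables. Divide the variables into $q$ blocks of size at most $\lceil\nu/q\rceil$. Create one feature for each assignment to each block. Define binary *constraint vectors* over these features:

- For each block, one vector indicates that block's features.
- For each clause, one vector indicates the block assignments that satisfy it.

A *cover* is a feature set on which no constraint vector vanishes identically. Every cover has at least $q$ features. A cover with exactly $q$ features exists if and only if $\varphi$ is satisfiable.

**The dataset.** Fix an integer $P\ge2$, and put $j=\lfloor\varepsilon P\rfloor$ and $q=P-1+j$. Take $P-1$ copies of the zero vector with label 0, and $q+2$ copies of each constraint vector with label 1. Let $\gamma=1$. There are three kinds of proper tree:

- A tree that misclassifies a positive sample has objective at least $q+3$.
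- A tree that misclassifies only the zeros labels every leaf 1. Its objective is $|t|+P-1$.
- An error-free tree tests a cover along the path of the zero vector. Its objective is at least $q+1$. A cover of size $q$ gives a proper comb attaining this value.

Thus the single leaf labelled 1 is optimal, $\mathrm{OPT}=P$, and $\mathcal R$ consists of the trees of objective at most $P+j=q+1$. Consequently,

$$\mathcal R=\mathcal R_0\cup\mathcal R_1.\tag{1}$$

Here $\mathcal R_0$ consists of the proper trees with at most $j$ splits and all labels 1. The set $\mathcal R_1$ consists of the error-free proper trees with $q$ splits, and it is nonempty exactly when $\varphi$ is satisfiable.

For a constant $\alpha\ge0$, replace each feature by $\lceil2^{\alpha\nu/q}\rceil$ identical features. Equation (1) still holds. For fixed $P$,

$$n=\mathrm{poly}(\nu),\qquad k=O(2^{(1+\alpha)\nu/q}),\qquad|\mathcal R_0|=O(k^j).$$

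If $\varphi$ is satisfiable, then $|\mathcal R_1|\ge2^{\alpha\nu}$.

**The reduction.** Run the algorithm for the $O((nk)^ak^{cj})$ steps that suffice when $\mathcal R=\mathcal R_0$. Answer "satisfiable" if it exceeds this limit or outputs an error-free tree. This is always correct on unsatisfiable formulas. The total time is $2^{\beta\nu}\mathrm{poly}(\nu)$, where

$$\beta=\frac{(1+\alpha)(a+cj+1)}{q}\longrightarrow(1+\alpha)c\eta\qquad\text{as }P\to\infty.$$

The number $\beta$ does not depend on the clause width.

For part 1, take $\alpha=0$. The answer is also correct on satisfiable formulas, because the algorithm lists all of $\mathcal R$. If $c<1/\eta$, a large $P$ gives $\beta<1$, contradicting SETH.

For part 2, suppose $c<1/\eta-1/\rho$. Choose $\alpha>0$ with

$$c\eta<\frac1{1+\alpha}<1-\frac\eta\rho.$$

For large $P$ we then have both $\beta<1$ and $\alpha\rho>(1+\alpha)(a+j)/q$. The second inequality gives $2^{\alpha\rho\nu}/(nk)^a>|\mathcal R_0|$ for large $\nu$. On a satisfiable formula, the algorithm must therefore exceed the limit or output a member of $\mathcal R_1$. This again contradicts SETH. ∎

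#### Proof of Theorem 3.4

**Upper bound.** If Theorem 3.2 does not apply, then $m\le d<(1+\varepsilon)h$. Since $W\le(2k+1)^m$, it suffices to prove

$$h\le1+\log n+\frac2\eta\,(1+\log|\mathcal R|).\tag{2}$$

Let $v_0,\dots,v_h$ be a longest root-to-leaf path of $t^*$. Let $C_i$ be the subtree at the child of $v_i$ that is off this path. For each even $i\ge0$ with $i<h-1-\log s$, we select a node $u_i$ whose children have different heights:

- If $C_i$ has height less than $h-i-1$, take $u_i=v_i$.
- Otherwise, $C_i$ has height $h-i-1$ and fewer than $2^{h-i-1}$ leaves. It is not complete, so it contains such a node.

Let $w_i$ be the taller child of $u_i$, and let $E_i$ be the subtree at the shorter child. The *site* consisting of $u_i$, $w_i$ and $E_i$ lies within $\{v_i,v_{i+1}\}\cup C_i$. The sites are therefore disjoint. Their number $g$ is at least $(h-1-\log s)/2$.

Suppose $u_i$ tests $x$, and $w_i$ tests $y$ and has subtrees $A$ and $B$. Up to the order of children, a *rotation* at this site is the replacement

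$$x\big(E_i,\ y(A,B)\big)\ \longrightarrow\ y\big(x(E_i,A),\ x(E_i,B)\big).$$

It preserves predictions and adds $|E_i|$ leaves. The subtrees $A$ and $B$ keep their depths and sample sets. The leaves of $E_i$ move down one level, so they stay within depth $h$. Rotations at disjoint sites can thus be made independently.

The $\lfloor\eta g\rfloor$ smallest subtrees $E_i$ have at most $\eta s$ leaves in total. Rotating any subset of these sites gives an admissible tree. After pruning, the unique node with sample set $D_{u_i}$ tests $y$ if the site was rotated and $x\ne y$ otherwise. The resulting trees are therefore distinct, and $|\mathcal R|\ge2^{\lfloor\eta g\rfloor}$. Together with $s\le n$, this gives (2).

**Lower bound.** Given a 3-CNF formula $\varphi$, use the covering construction with $q=d=\lceil\sqrt\nu\rceil\ge2$. Add a feature $z_w$ for each binary string $w$ of length less than $d$. Let $T$ be the complete tree that tests $z_w$ at node $w$ and moves to $w0$ or $w1$ accordingly. It labels each leaf $a\in\{0,1\}^d$ by the parity of $a$.

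Define the vector $z^a$ by $z^a_w=a_{|w|+1}$. It reaches leaf $a$. Flipping a coordinate $z_w$ with $w$ a proper prefix of $a$ changes exactly one bit of the leaf reached, so it changes the prediction of $T$. Let $Z$ consist of all the vectors $z^a$ and all these single flips.

For $z\in Z$ with $T(z)=0$, include the sample $(z,0)$ with label 0. For $z\in Z$ with $T(z)=1$, include $(z,\chi)$ with label 1 for every constraint vector $\chi$. Repeat each sample $\lceil(1+\varepsilon)2^d\rceil$ times. Then $n,k\le2^{O(\sqrt\nu)}$. The tree $T$ is proper and error-free, so for $\gamma\in\{0,1\}$ every member of $\mathcal R$ is error-free.

If $\varphi$ is satisfiable, a cover gives an error-free proper comb of depth $d$ with fewer leaves than $T$. Hence $\mathcal R\ne\{T\}$.

Suppose $\varphi$ is unsatisfiable, and let $t\in\mathcal R$. Follow the path of the vector $(z^a,0)$ in $t$. It tests at most $q$ covering features, so some constraint vector vanishes on all of them. Consequently, every $z\in Z$ that agrees with $z^a$ on the tested $z$-features yields a sample with label $T(z)$ that follows this path. Since $t$ is error-free, the path must test all $d$ features $z_w$ with $w$ a proper prefix of $a$. It has no room for other tests.

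Assume inductively that $t$ agrees with $T$ along the path to an internal node $w$ of $T$. All vectors $(z^a,0)$ with $a$ extending $w$ reach this node in $t$. Its test is therefore $z_{w'}$ for a common prefix $w'$ of these strings, that is, for a prefix of $w$. A proper tree repeats no test along a path, so $w'=w$. The labels are forced as well, and we conclude that $\mathcal R=\{T\}$.

Now run a hypothetical $N^{o(\log N)}$ algorithm with the time limit for $|\mathcal R|=1$. Answer "unsatisfiable" exactly when it finishes with output $\{T\}$. This decides 3-SAT in time $2^{o(\nu)}$, contradicting ETH. ∎

#### Proof of Theorem 3.5

The lower bound follows from the preceding reduction. In the unsatisfiable case $G=2^{d+1}-1$, and listing at most two trees tests whether $\mathcal R=\{T\}$.

For the upper bound, put $r=\lfloor\log G\rfloor+1$, so that $s\le G<2^r$. By Lemma A.1, admissible trees cannot together exhibit $2^r$ distinct nonempty sample sets. We use this fact first to make room below the depth limit, and then to bound the size of irredundant sets.

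**Hoisting and shortcuts.** A *segment* $\sigma$ of a tree $t$ is a downward path from a node $u$ to a proper descendant $v$ with $D_v\ne\emptyset$. Each of its edges carries a literal. The leaves of $t_v$ lie *below* $\sigma$, and the other leaves of $t_u$ *hang from* $\sigma$. Let $t^-$ be $t_u$ with the subtree at the parent of $v$ replaced by the subtree at the sibling of $v$. Its leaves are the hanging leaves, and it agrees with $t_u$ on $D_u\setminus D_v$.

To *hoist* a set $\Lambda$ of literals of $\sigma$, replace $t_u$ by the comb of $\Lambda$ and attach a copy of $t^-$ to each exit. At the end of the comb, attach $t_u$ with the splits of $\Lambda$ deleted from $\sigma$, together with their off-path subtrees.

Hoisting preserves predictions and creates a node with sample set $D_u[\Lambda]$. Each hanging leaf is replaced by at most $|\Lambda|+1$ copies, each at most $|\Lambda|$ levels deeper. The subtree $t_v$ is not copied and keeps its depth.

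To *shortcut* $\sigma$, choose an inclusion-minimal $\Lambda$ with $D_u[\Lambda]=D_v$. Hoist it, and replace the subtree at the end of the comb by $t_v$. This last step increases neither size nor depth. Now $v$ is at distance $|\Lambda|$ from $u$, and every sample of $D_u\setminus D_v$ reaches one of the $|\Lambda|$ copies of $t^-$.

**Lemma A.3 (Shortcuts are short).** *If every hoist of at most $r$ literals of $\sigma$ is admissible, then a shortcut of $\sigma$ uses fewer than $r$ literals.*

*Proof.* By minimality, each literal of $\Lambda$ is violated by a sample of $D_u$ that satisfies all the others. If $|\Lambda|\ge r$, the subsets $\Lambda'$ of $r$ fixed literals give $2^r$ distinct nonempty sets $D_u[\Lambda']$. Each occurs in an admissible tree, a contradiction. ∎

**Step 1: Making room.** Set

$$z=r(r+3),\qquad b=\lceil4r^2/\eta\rceil,\qquad H=bz,\qquad d_0=rH+r^2+2r=O(r^5/\eta).$$

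If $d<d_0$, then $W\le(2k+1)^{d_0}$ and we are done. Otherwise, we construct a proper tree $t'$ that agrees with $t^*$ on $D$ and satisfies

$$|t'|\le s+\eta M/2,\qquad\mathrm{depth}(t')\le d-2r.\tag{3}$$

For $d=\infty$, take $t'=t^*$. For finite $d$, select segments of $t^*$ recursively, starting with a call at the root at level 0. A call at $u$ follows the *heavy path* from $u$, always entering a child with the most leaves.

- If the path has fewer than $H$ edges, select nothing. Make a call at the next level on every child off the path.
- Otherwise, divide its first $H$ edges into $b$ segments of length $z$. Select one from which at most $|t^*_u|/b$ leaves hang. Make a call at the next level on every off-path child whose parent lies strictly above the lower end of this segment.

Subtree sizes at least halve at each level, and $s<2^r$. So only levels $0,\dots,r-1$ occur. A call at level $i$ starts at depth at most $iH$.

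Tracing a leaf through the calls shows that it hangs from at most $r$ selected segments. It also shows that one of two cases holds. Either the leaf lies below exactly one selected segment, whose level exceeds that of every segment it hangs from, or it lies below none and has depth at most $rH$.

Shortcut the selected segments in order of decreasing level. When a segment is processed, earlier changes are confined to subtrees that hang from it or are disjoint from its subtree. Its path and the sample sets along it are thus unchanged. Assume inductively that all earlier shortcuts used fewer than $r$ literals. We check the hypothesis of Lemma A.3 for the current segment.

*Size.* After any hoist of at most $r$ literals, an original leaf that hangs from $e$ selected segments has at most $(r+1)^e$ copies. In each call, at most a $1/b$ fraction of the leaves hang from the selected segment. Induction from the deepest calls upward therefore bounds the number of leaves by

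$$s(1+r/b)^r\le s\exp(\eta/4)\le s+\eta M/2.$$

*Depth.* Each original leaf moves down by at most $r^2$ levels in total. A leaf below no selected segment stays within depth $rH+r^2\le d-2r$. Any other leaf keeps its original depth until the segment above it is shortcut, when it rises by at least $z-r$ levels. From then on, its copies have depth at most $d-(z-r)+r^2=d-2r$.

All the hoists in question are therefore admissible, and Lemma A.3 completes the induction. The same bounds apply to the final tree. Pruning it gives (3).

**Step 2: Bounding irredundant sets.** Suppose that $F$ is $p$-irredundant and

$$80r^2(r+1)/\eta\le|F|\le m.$$

Fix one witness for each feature of $F$. These witnesses are distinct. Put $c=\eta M/(8r)$, and note that $c\ge1$ and $|t'|\le2M$.

We partition the leaves of $t'$ into at most $80r/\eta$ *pieces* of at most $2c$ leaves each. Every piece will be the leaf set of a subtree or the set of leaves hanging from a segment.

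Call a node *big* if its subtree has more than $c$ leaves. If the root is not big, use one piece. Otherwise, at most $|t'|/c$ big nodes have no big child, and fewer have two big children. Form the pieces as follows:

- At each big node with no big child, make each of its two child subtrees a piece.
- The big nodes with exactly one big child form at most $2|t'|/c$ maximal paths. Cut the edges from these nodes to their big children into segments, working down each path. Close a segment when at least $c$ leaves hang from it or the path ends.

The first rule gives at most $2|t'|/c$ pieces and the second at most $3|t'|/c$. The total is at most $10M/c=80r/\eta$. Some piece therefore receives at least $r(r+1)$ witnesses.

If this piece is a subtree, let $t''=t'$ and let $w$ be the root of the subtree.

If the piece hangs from a segment, then hoisting at most $r$ of its literals adds at most $2cr=\eta M/4$ leaves and $r$ levels. By (3), Lemma A.3 applies. Let $t''$ be the result of shortcutting the segment. The witnesses in the piece are divided among fewer than $r$ copies of $t^-$. Let $w$ be the root of a copy that receives at least $r+1$ of them.

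In both cases,

$$|t''|\le s+3\eta M/4,\qquad\mathrm{depth}(t'')\le d-r,\qquad|t''_w|\le2c,$$

and $D_w$ contains witnesses $x_0,\dots,x_r$ of distinct features $f_0,\dots,f_r\in F$.

For each $I\subseteq\{1,\dots,r\}$, replace $t''_w$ by the comb of $\{f_i:i\in I\}$, with a copy of $t''_w$ at each exit and at the end. This adds at most $\eta M/4$ leaves and $r$ levels, so the result is admissible. The end of the comb receives $x_0$. For $i\ge1$, it receives $x_i$ exactly when $i\notin I$. We obtain $2^r$ distinct nonempty sample sets, a contradiction.

Every set counted by $W$ is therefore described by fewer than $80r^2(r+1)/\eta$ literals. Hence $W\le(2k+1)^{O(r^3/\eta)}$ whenever $d\ge d_0$, including when $d=\infty$. Together with the case $d<d_0$, this proves the theorem. ∎

### A.2 Additional Theorems and Proofs

**Proposition A.4 (Tolerance and trivial extensions are needed).** *Let $d=\infty$ and $\gamma=1$. Unless P = NP, neither of the following can be listed in time polynomial in $n$, $k$ and its own size:*

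1. *the set of optimal trees;*
2. *for any fixed $\varepsilon>0$, the members of $\mathcal R$ that contain no trivial extension.*

*Proof.* Use the dataset of Equation (1) with $P=\nu+1$, and with $\varepsilon=0$ for part 1. Pad $\varphi$ with dummy variables so that each of the $q$ blocks has one variable. The dataset has polynomial size.

In part 1 we have $j=0$, so $\mathcal R_0$ contains only the single leaf. In part 2, every other member of $\mathcal R_0$ contains a trivial extension, whereas the comb of a cover of size $q$ contains none. In both cases, the set to be listed has exactly one member if and only if $\varphi$ is unsatisfiable. Running the algorithm with its time limit for one output decides 3-SAT in polynomial time. ∎
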